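\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\Bin}{\mathrm{Bin}}

\title{In Close Races with Many Bribable Replicas,\\ Fair Ordering Approaches a Fee Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What does a fair ordering protocol output when clients can pay replicas for their votes? Ramseyer and Goel, who cast fair ordering as streaming social choice, asked how bribes distort the output, which rules then give high welfare, and which rules maximize or minimize the bribes. We answer these questions for an isolated race among simultaneous transactions. Of $n$ replicas, $k$ rank the transactions by sealed, nonrefundable payments. The others are honest, and the network gives no client a significant advantage at them.

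When $k/\sqrt n\to\infty$ and the currency unit is small, \emph{every} equilibrium under \emph{every} rule that is fair at the majority threshold, including Ranked Pairs, approximates an equilibrium of a centralized fee auction. This holds for arbitrary correlated values when only the first position has value. It holds for general position values when clients are independent, each may be absent, and first place is strictly better than second. For i.i.d.\ clients in these settings, welfare tends to the optimum and the bribes tend to the VCG revenue. A vanishing fraction of the replicas can therefore collect the entire value of an arbitrage opportunity.

We also give a randomized majority-fair streaming rule that attains a $1-\tilde O(\sqrt n/k)$ fraction of optimal welfare in symmetric equilibria with i.i.d.\ clients and convex position values. Finally, we bound the bribes in common-value races under a supermajority threshold $\gamma<1$. When all replicas are for sale, the least revenue of a $\gamma$-fair rule is a $\Theta(1-\gamma)$ fraction of the prize.
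\end{abstract}

\section{Introduction}

We study the incentives created by fair transaction ordering. A sequencer that sorts transactions by fee runs an auction, and clients who compete for an arbitrage opportunity bid away its value \cite{daian}. Fair ordering protocols \cite{aequitas,themis,cachin} replace the sequencer by $n$ replicas. Each replica votes for the order in which it received the transactions, and the protocol aggregates the votes.

Ramseyer and Goel \cite{rg} treat this aggregation as a streaming problem in social choice. They adapt Ranked Pairs \cite{tideman} to unbounded inputs and show that it is fair for every threshold $\gamma>\frac12$ at once. Their guarantee bounds the effect of misreported votes, but it does not predict which votes get misreported. They leave open what happens when clients bribe replicas, and ask which rules give high welfare, which rules maximize or minimize the revenue from bribes, and how incentives change the output.

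A market for votes looks quite unlike an auction. With three replicas, a client who pays them $(2,2,0)$ wins a majority against one who pays $(1,1,10)$. Payments of $(3,2,1)$, $(1,3,2)$ and $(2,1,3)$ create a Condorcet cycle, which different fair rules resolve differently. Even for two clients this is a majority auction, a relative of the Colonel Blotto game whose equilibria are hard to find \cite{szentes}.

We show that the outcome can be determined without finding the equilibria. In a close race with enough replicas for sale, only a client's total payment matters, and the protocol reproduces the auction that it was designed to replace.

\subsection{Our Results}

Our model (\S\ref{sec:model}) is a race among at most $m$ clients, isolated from the rest of the stream. A set of $k$ replicas ranks the racing transactions by payment. The other $n-k$ report their arrival orders, which are independent and nearly unbiased between any two clients. For a small currency unit, our error parameter is
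\[
\eps=O\!\left(\frac{\sqrt n}{k}\sqrt{\log\frac{mk}{\sqrt n}}\right).
\]
For fixed $m$ it vanishes when $k=n^{2/3}$, for example, which is far inside the fault tolerance of the usual consensus protocols.

\paragraph{The output.} In every equilibrium, the clients' total payments form an approximate equilibrium of the fee auction, and the clients receive approximately the prizes that the auction would give them (Theorem \ref{thm:main}). We prove this in three settings.
\begin{itemize}
\item[(a)] Only the first position has value. The rule is any majority-fair rule, and values may be asymmetric and correlated.
\item[(b)] Position values are convex, as with linear or geometric delay costs, and values may again be correlated. The rule is a streaming form of QuickSort (\S\ref{sec:quick}). It is fair at the majority threshold and has delay $2\Delta$ under a network delay bound $\Delta$.
\item[(c)] Position values are arbitrary, except that first place is strictly better than second. The rule is any majority-fair rule. Clients are independent, and each is absent with positive probability.
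\end{itemize}
The relative error is $O(\eps)$. The constant is absolute in (a) and (b). In (c) it is at least doubly exponential in the expected number of clients, so that case should be read as a limit theorem. With two clients the condition $k\gg\sqrt n$ is of the right order (Observation \ref{obs:few}).

\paragraph{Welfare and maximum revenue.} For i.i.d.\ clients in any of these settings, every equilibrium has welfare tending to the optimum and revenue tending to the VCG revenue (Theorem \ref{thm:welfare}). For regular value distributions, no rule of any kind has higher revenue. So in settings (a) and (c), Ranked Pairs asymptotically maximizes both welfare and, for regular values, bribes. In settings (a) and (b), symmetric equilibria attain a $1-3\eps$ fraction of the optimal welfare.

\paragraph{Minimum revenue.} Bribes can be reduced by giving up fairness near $\gamma=\frac12$. Consider a race for one prize of common value $1$. If all replicas are for sale, the least revenue of a $\gamma$-fair rule is $\Theta(1-\gamma)$ (Theorem \ref{thm:all}). If $4\le k\le(1-\gamma)n$, the least worst-case revenue of an anonymous monotone $\gamma$-fair rule for two clients is $\Theta(\min\{1,k/((2\gamma-1)n)\})$ (Theorem \ref{thm:minority}). These bounds hold for each fixed $n$ as the currency unit tends to zero.

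The proof of Theorem \ref{thm:main} starts from a classical Blotto strategy. By spreading money at random, a client can beat everyone who spends less, at a small markup. If this secures the client's auction prize, then no client can get much less than that prize in equilibrium. The prizes have a fixed sum, so no client can get much more. The obstacle is that a Condorcet cycle through other clients can push a client behind those it beats. In (b) we choose a rule under which cycles cancel in expectation. In (c) we show, by induction downward from the highest payment, that the harmful cycles are rare in equilibrium.

\section{Preliminaries and System Model}
\label{sec:model}

\subsection{Fair Ordering}

There are $n\ge 3$ replicas, with $n$ odd. Each maintains an append-only list of transactions, its \emph{vote}. A ranking algorithm, possibly randomized, reads the votes and produces an append-only output. A transaction $\tau$ \emph{beats} $\tau'$ if a majority of the votes put $\tau$ before $\tau'$.

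\begin{definition}[$\gamma$-fairness]
\label{def:fair}
Let $\gamma n$ be an integer greater than $n/2$. An algorithm is \emph{$\gamma$-fair} if the following holds whenever at least $\gamma n$ votes put $\tau$ before $\tau'$ and $\tau'$ is output before $\tau$. There is a sequence $\tau'=\tau_1,\dots,\tau_s=\tau$, appearing in this order in the output, such that at least $\gamma n$ votes put each $\tau_i$ before $\tau_{i+1}$. The algorithm is \emph{majority-fair} if this holds for $\gamma n=(n+1)/2$.
\end{definition}

This is $(\gamma,0)$-minimal-batch-order-fairness \cite[Definition 3.5]{rg}, applied to the reported votes. Ranked Pairs satisfies it for every $\gamma$ \cite[Theorem 4.1]{rg}.

\subsection{Races and Payments}

A \emph{race} is a round of voting that starts with all votes containing the same transactions, and in which all replicas append the same set of new transactions, each in its own order. We hold the rest of the stream fixed.

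There are $m\ge2$ potential clients. Client $j$ is \emph{present} with probability $p_j>0$. A present client has one transaction in the race and a private value $v_j\in[1,V]$. Presence and value form the client's \emph{type}, and types have a commonly known joint distribution. Absent clients pay and receive nothing, and are omitted from all sets and sums of realized quantities.

The racing transaction that is output $r$th earns the \emph{prize} $\alpha_r$, where $1=\alpha_1\ge\dots\ge\alpha_m\ge0$. Let $g_r=\alpha_r-\alpha_{r+1}$ for $r<m$. There is a \emph{single prize} if $\alpha_2=0$, and prizes are \emph{convex} if $g_r$ is nonincreasing. Write $A_j$ for the prize of client $j$, and put
\[
\lambda=\sum_j p_j,\qquad \Pi=\E\sum_jA_j .
\]
The total $\Pi$ does not depend on the algorithm or the strategies. It satisfies $\max_jp_j\le\Pi\le\lambda\le m\Pi$.

Each replica has a random \emph{arrival order} on $[m]$. These orders are independent of each other and of the types. An \emph{honest} replica votes its arrival order, restricted to the present clients. The remaining $k\ge1$ replicas are \emph{market} replicas, and their identities are known. A market replica sorts the transactions by the payments it receives, highest first, and breaks ties by arrival.

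\begin{definition}[Bribery Game]
Knowing only its own type, each present client $j$ chooses a payment $b_{ij}\ge0$ to each market replica $i$. Payments are multiples of a currency unit $\theta>0$. The client's \emph{total} is $X_j=\sum_ib_{ij}$ and its utility is $v_jA_j-X_j$. The \emph{welfare} is $\SW=\E\sum_jv_jA_j$ and the \emph{revenue} is $R=\E\sum_jX_j$.
\end{definition}

Payments are owed whatever the outcome, as priority fees are. The same game describes a latency race in which replica $i$ first hears from whoever spends the most on a link to it. In that reading $R$ is wasted expenditure.

\emph{Equilibrium} means mixed Bayes--Nash equilibrium. Totals above $V$ are strictly dominated, so the action sets are effectively finite. Equilibria therefore exist when the types have finite support, and when they are independent \cite{milgromweber}.

\begin{definition}[Fee Auction]
Each present client pays a bid $X_j\ge 0$ to a single sequencer, which sorts by bid and breaks ties at random. We write $A_j^*$ for the resulting prize.
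\end{definition}

\begin{assumption}[Close Race]
\label{ass:close}
For some $0<\eps\le\frac14$:
\begin{enumerate}
\item $\eps^2k^2\ge8n\ln(m/\eps)$;
\item for all clients $j\ne l$, the expected number of honest replicas at which $l$ arrives before $j$ is at most $(n-k)/2+\eps k/8$;
\item $mk\theta\le\eps$.
\end{enumerate}
\end{assumption}

Condition 2 is empty when $k=n$, and holds when clients send simultaneously with i.i.d.\ continuous delays. When $k/\sqrt n$ is large, condition 1 holds for $\eps=\frac{\sqrt n}{k}\sqrt{8\ln(mk/\sqrt n)}$.

\section{Buying a Majority}
\label{sec:buy}

We use only one consequence of majority-fairness.

\begin{lemma}
\label{lem:dominant}
Let $S$ be a set of racing transactions, each of which beats every racing transaction outside $S$. A majority-fair algorithm outputs $S$ before the rest of the race.
\end{lemma}

\begin{proof}
Add to $S$ all transactions from before the race. Every member of the enlarged set beats every nonmember. If a nonmember were output before a member, the sequence of Definition \ref{def:fair} would have a step entering the set. That step would be a nonmember beating a member.
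\end{proof}

Our results for majority-fair algorithms therefore also apply to any algorithm that outputs the strongly connected components of the majority relation in order, however it sorts each component.

For $s\ge0$, a \emph{spread of height $s$} draws independent uniform $\omega_i\in(0,1)$ and pays each market replica $i$ the least multiple of $\theta$ strictly above $s\omega_i$. Uniform offers of this kind are the classical strategy in Lotto games \cite{bellcover,myerson93}. The \emph{safe bid at level $x$} is the spread of height $2(1+\eps)x/k$.

\begin{lemma}
\label{lem:safe}
Under Assumption \ref{ass:close}, the safe bid at level $x\ge0$ has expected cost at most $(1+\eps)x+\eps/m$. For any fixed types and payments of the other clients, it beats all clients with totals at most $x$, with probability at least $1-\eps$.
\end{lemma}

\begin{proof}
Let $s$ be the height. The expected cost is at most $ks/2+k\theta$, which gives the first claim.

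Fix an opponent $l$ with $X_l\le x$. A market replica $i$ ranks $l$ ahead of the safe bidder only if $s\omega_i<b_{il}$. If $x=0$ this never happens. Otherwise the expected number of such replicas is at most
\[
\frac{X_l}{s}\le\frac{k}{2(1+\eps)}\le\frac k2-\frac{2\eps k}{5}.
\]
Adding the honest replicas, the expected number of votes for $l$ is at most $n/2-\eps k/4$. The votes are independent. By Hoeffding's inequality, $l$ gets a majority with probability at most $\exp(-\eps^2k^2/(8n))\le\eps/m$. Take a union bound over $l$.
\end{proof}

\section{Streaming QuickSort}
\label{sec:quick}

A transaction that loses to only $d$ others need not be output in the first $d+1$ positions. This section gives a majority-fair algorithm under which its expected position in a race is exactly $d+1$.

QuickSort picks a uniformly random pivot, puts the transactions that beat the pivot on its left and the others on its right, and recurses on both sides. Its use for rank aggregation is due to Ailon, Charikar and Newman \cite{acn}. To run it on a stream, call a transaction \emph{complete} if it appears in every vote. Call it \emph{settled} if it is complete and so is every transaction that precedes it in some vote. The same test underlies the streamed ordering graph of \cite{rg}. The replicas draw pivots from a common coin after the votes are fixed.

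\begin{algorithm}[h]
\caption{Streaming QuickSort (run after each round of voting)}
\label{alg:quick}
$Y\gets$ the complete transactions that have not been output\;
\While{$Y$ contains a settled transaction}{
 choose a settled $\tau\in Y$ uniformly at random\;
 $L\gets\{\tau'\in Y:\tau'\text{ beats }\tau\}$\;
 output $\mathrm{QuickSort}(L)$ and then $\tau$, and remove them from $Y$\;
}
\end{algorithm}

\begin{lemma}
Algorithm \ref{alg:quick} is majority-fair on every stream. If every transaction is complete within time $\Delta$ of being sent, then every transaction is output within time $2\Delta$ of being sent.
\end{lemma}

\begin{proof}
By induction, each transaction in the output of QuickSort beats the next. Consider a pivot $\tau$ of the main loop. The last member of $L$ beats $\tau$. Also $\tau$ beats everything output later: the remaining members of $Y$ by construction, and the incomplete transactions because they precede $\tau$ in no vote. So each transaction in the whole output beats the next, and consecutive outputs supply the sequences of Definition \ref{def:fair}.

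A transaction sent at time $t$ is complete by $t+\Delta$. Anything preceding it in a vote was sent by then, and is complete by $t+2\Delta$. The transaction is then settled, so the loop outputs it.
\end{proof}

The next lemma is a special case of an identity of Ailon and Mohri \cite{ailonmohri}. We include a short proof.

\begin{lemma}
\label{lem:position}
Fix the votes in a race. If exactly $d$ racing transactions beat $\tau$, then the expected position of $\tau$ within the race under Algorithm \ref{alg:quick} is $d+1$.
\end{lemma}

\begin{proof}
All earlier transactions have been output and all racing transactions are settled, so the algorithm runs ordinary QuickSort on the race. Let $\Phi$ be the number of transactions already placed before the subproblem containing $\tau$, plus the number in that subproblem that beat $\tau$. Initially $\Phi=d$, and finally $\Phi+1$ is the position of $\tau$.

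Write $\to$ for ``beats''. Choosing $\tau$ as the pivot leaves $\Phi$ unchanged. A pivot $y\to\tau$ raises $\Phi$ by the number of $x$ in the subproblem with $\tau\to x\to y$. A pivot $x$ with $\tau\to x$ lowers $\Phi$ by the number of $y$ in the subproblem with $x\to y\to\tau$. Summed over pivots, each directed triangle through $\tau$ contributes $+1$ once and $-1$ once. So $\Phi$ is a martingale.
\end{proof}

\section{Equilibria of the Bribery Game}
\label{sec:main}

Given strategies in the bribery game, we run the fee auction on the same types, with the totals $X_j$ as bids.

\begin{theorem}
\label{thm:main}
Suppose that Assumption \ref{ass:close} and one of the following hold.
\begin{itemize}
\item[(a)] There is a single prize and the algorithm is majority-fair. Put $C=1$.
\item[(b)] Prizes are convex and the algorithm is Algorithm \ref{alg:quick}. Put $C=1$.
\item[(c)] Types are independent, $\rho=\prod_j(1-p_j)>0$, $g_1>0$, and the algorithm is majority-fair. Put $C=\exp(3\lambda/(g_1\rho))$.
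\end{itemize}
Let $\eta=4C\eps\Pi$. Every equilibrium of the bribery game has the following properties.
\begin{enumerate}
\item \emph{Prizes.} $\E\sum_j\bigl|\E[A_j-A_j^*\mid v_j,b_j]\bigr|\le2\eta$.
\item \emph{Incentives.} In the fee auction, no client $j$ can raise the expectation of its scaled utility $A_j^*-X_j/v_j$ by more than $2\eta$ by changing its strategy.
\item \emph{Ordering.} Suppose that types are independent and $g_r>0$. Except with probability at most $\eta/g_r+2\lambda\sqrt{\eta/g_r}$, each of the first $r$ clients in the output has a strictly larger total than every later client.
\end{enumerate}
\end{theorem}

Fix an equilibrium. Let $u_j(v)$ be the expected utility of a best response for client $j$ when it is present with value $v$. Paying nothing shows that $u_j(v)\ge0$. Let $N_j(x)$ be the number of other clients with totals strictly above $x$, and define
\[
W_j(x\mid v)=\E[\alpha_{1+N_j(x)}\mid v_j=v],\qquad \bar A_j=\alpha_{1+N_j(X_j)}.
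\]
These are auction prizes with ties resolved in favor of $j$, so $\bar A_j\ge A_j^*$.

\subsection{What a Safe Bid Secures}

An \emph{inversion at $x$} is an ordered pair of clients $(h,l)$ such that $X_l\le x<X_h$ and $l$ beats $h$. In case (c), let $\psi(x)$ be the expected number of inversions at $x$. In cases (a) and (b) inversions do no harm, and we set $\psi=0$.

\begin{lemma}
\label{lem:secure}
For every client $j$, value $v$ and level $x\ge0$,
\begin{equation}
\label{eq:secure}
\frac{u_j(v)}{v}\ge(1-\eps)W_j(x\mid v)-(1+\eps)\frac xv-\frac\eps m-\psi(x).
\end{equation}
\end{lemma}

\begin{proof}
Let $j$ deviate to the safe bid at level $x$. Let $G$ be the event that it beats every client with total at most $x$. By Lemma \ref{lem:safe}, $\E[\alpha_{1+N_j(x)}\mathbf 1_G\mid v_j=v]\ge(1-\eps)W_j(x\mid v)$.

In case (a), if $G$ holds and $N_j(x)=0$, then $j$ is first by Lemma \ref{lem:dominant}.

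In case (b), on $G$ at most $N_j(x)$ clients beat $j$. By Lemma \ref{lem:position} and Jensen's inequality, the expected prize of $j$ given the votes is then at least $\alpha_{1+N_j(x)}$.

In case (c), suppose that $G$ holds and that the other clients contain no inversion at $x$. Then $j$ and the $N_j(x)$ clients above $x$ each beat all the rest. By Lemma \ref{lem:dominant}, $j$ earns at least $\alpha_{1+N_j(x)}$. Whether two other clients form an inversion depends only on their own types and payments and on the arrival orders. It is unaffected by the type and payments of $j$. So there is such an inversion with probability at most $\psi(x)$.

In each case, subtract the cost of the bid, divide by $v$, and use $v\ge1$.
\end{proof}

Write $a_j=\E[A_j\mid v_j,b_j]$. In equilibrium, $u_j(v_j)/v_j=a_j-X_j/v_j\ge0$ almost surely. Apply \eqref{eq:secure} at $x=X_j$ and use $X_j/v_j\le a_j$ to get
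\[
(1-\eps)W_j(X_j\mid v_j)\le(1+\eps)a_j+\eps/m+\psi(X_j).
\]
Since $\eps\le\frac14$, this gives
\begin{equation}
\label{eq:ej}
\E[\bar A_j-A_j\mid v_j,b_j]\le e_j,\qquad\text{where } e_j=\tfrac43\bigl(2\eps a_j+\eps/m+\psi(X_j)\bigr)\ge0.
\end{equation}

For real $x$, define the \emph{deficit}
\[
D(x)=\sum_{j:X_j>x}(A_j^*-A_j).
\]
The auction gives the clients above $x$ the best positions, so $D(x)\ge0$ always. Whether $X_j>x$ is determined by $b_j$, so \eqref{eq:ej} implies
\begin{equation}
\label{eq:deficit}
\E D(x)\le\E\sum_{j:X_j>x}e_j .
\end{equation}

\subsection{Inversions Are Rare}

Inequality \eqref{eq:deficit} bounds the deficit at $x$ using only inversions at levels strictly above $x$. In case (c), inversions at $x$ in turn force a deficit at $x$, because the inverted pair is sometimes alone in the race. Together these facts give a recursion.

\begin{lemma}
\label{lem:rare}
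Let $\kappa=\eps/m+\sup_x\psi(x)$. Then $\lambda\kappa\le(3C-2)\eps\Pi$. Consequently $\E\sum_je_j\le\eta$ and $2\eps+\kappa\le3C\eps$.
\end{lemma}

\begin{proof}
We have $\lambda\eps/m\le\eps\Pi$, which proves the first claim in cases (a) and (b).

In case (c), fix a pair $(h,l)$. Independently of whether it is an inversion at $x$, all other clients are absent with probability at least $\rho$. If both events occur, $l$ is output before $h$ and $D(x)=g_1$. These joint events are disjoint for distinct pairs, and $D(x)\ge0$ elsewhere. Hence $\E D(x)\ge g_1\rho\,\psi(x)$.

Let $y_1>\dots>y_T$ be the possible totals. Let $\mu_t$ be the expected number of clients with total $y_t$, so that $\sum_t\mu_t=\lambda$. Put
\[
H_t=4\eps\Pi+\tfrac43\sum_{s\le t}\mu_s\psi(y_s).
\]
If exactly $t$ possible totals exceed $x$, then \eqref{eq:deficit} gives $g_1\rho\,\psi(x)\le H_t$. In particular $g_1\rho\,\psi(y_t)\le H_{t-1}$, so
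\[
H_t\le\Bigl(1+\frac{4\mu_t}{3g_1\rho}\Bigr)H_{t-1}.
\]
With $\sigma=4\lambda/(3g_1\rho)$, we get $H_T\le4\eps\Pi e^{\sigma}$. Therefore
\[
\lambda\sup_x\psi(x)\le3\sigma e^\sigma\eps\Pi\le3(e^{2\sigma}-1)\eps\Pi\le3(C-1)\eps\Pi,
\]
which proves the first claim.

For the consequences, use $\E\sum_je_j\le\frac43(2\eps\Pi+\lambda\kappa)$ and $\Pi\le\lambda$.
\end{proof}

We record one more form of \eqref{eq:secure}. For all $x\ge0$,
\begin{equation}
\label{eq:auction}
W_j(x\mid v)-\frac xv\le\frac{u_j(v)}v+2\eps+\kappa .
\end{equation}
For $x\le v$ this follows from \eqref{eq:secure}, and for $x>v$ the left side is negative.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Prizes.} Let $\delta_j=\E[A_j^*-A_j\mid v_j,b_j]$. By \eqref{eq:ej}, $\delta_j\le e_j$, so the positive parts of the $\delta_j$ have expected sum at most $\eta$. Both mechanisms hand out the same prizes, so $\E\sum_j\delta_j=0$. The negative parts therefore also have expected sum at most $\eta$.

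\emph{Incentives.} In the auction, a bid $x$ gives scaled utility at most $W_j(x\mid v)-x/v$. By \eqref{eq:auction}, any strategy gives $j$ at most its scaled utility in the bribery game plus $3C\eps p_j$, and $3C\eps p_j\le\eta$. Its scaled utility in the bribery game exceeds that of bidding $X_j$ in the auction by $-\E\delta_j\le\eta$.

\emph{Ordering.} The sum $\sum_j(\bar A_j-A_j)=\sum_j(\bar A_j-A_j^*)$ is nonnegative and has expectation at most $\eta$. It is at least $g_r$ if the $r$th and $(r+1)$th highest totals tie. Such a tie therefore has probability at most $\eta/g_r$.

If there is no such tie and the conclusion fails, then some $l$ in the first $r$ positions and some $h$ outside them have $X_l<X_h$. For an integer $L\ge0$, choose at most $L$ points so that each complementary open interval contains at most $\lambda/(L+1)$ totals in expectation. By independence, two totals share an open interval with probability at most $\lambda^2/(2(L+1))$.

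If they do not, some chosen point $y$ satisfies $X_l\le y\le X_h$. One of the sets $\{j:X_j>y\}$ and $\{j:X_j\ge y\}$ then contains $h$ and not $l$. Swapping $h$ and $l$ in the output would raise the prizes of that set by at least $g_r$, so its deficit is at least $g_r$. Totals are discrete, so \eqref{eq:deficit} applies to both kinds of set, and each has expected deficit at most $\eta$. By Markov's inequality, the overall failure probability is at most
\[
(2L+1)\frac{\eta}{g_r}+\frac{\lambda^2}{2(L+1)}.
\]
Take $L=\lfloor\frac\lambda2\sqrt{g_r/\eta}\rfloor$.
\end{proof}

\section{Welfare and Revenue}
\label{sec:welfare}

In this section types are i.i.d., with presence probability $p$. Let $v_{(r)}$ be the $r$th highest value among the present clients, or $0$ if fewer than $r$ are present. The optimal welfare and the VCG revenue are
\[
\OPT=\E\sum_{r\le m}\alpha_rv_{(r)},\qquad R^*=\E\sum_{r<m}r\,g_r\,v_{(r+1)}.
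\]

\begin{theorem}
\label{thm:welfare}
Suppose that types are i.i.d.\ and that the hypotheses of Theorem \ref{thm:main} hold. Every equilibrium satisfies
\[
\SW\ge\OPT-O(\eps^{1/3}),\qquad|R-R^*|=O(\eps^{1/6}).
\]
If all clients use the same strategy, then $\SW\ge(1-3C\eps)\OPT$ and $|R-R^*|=O(\eps^{1/2})$. The implied constants depend only on $m$, $V$ and $C$.
\end{theorem}

For example, suppose that $m$ clients are always present and race for a single prize worth $1$ to each. Then $R^*=1$. Under any majority-fair algorithm, the market replicas collect the whole prize as $\eps\to0$, even if $k/n\to0$.

Let $v(z)$, for $z\in[0,1]$, be the nonincreasing quantile function of a present client's value, and let $\bar v$ be its mean. Define
\[
w(z)=\E\,\alpha_{1+\Bin(m-1,pz)}\quad(0\le z\le1),\qquad w(z)=w(1)\quad(z>1).
\]
Thus $w(z)$ is the expected prize at quantile $z$ when clients are sorted by value. Differentiating gives $-zw'(z)=\sum_rr\,g_r\Pr[\Bin(m-1,pz)=r]$. Also $\lambda\Pr[\Bin(m-1,pz)=r]$ is the density of the quantile of the $(r+1)$th client. Hence
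\begin{equation}
\label{eq:bench}
\OPT=\lambda\int_0^1v(z)w(z)\,dz,\qquad R^*=-\lambda\int_0^1z\,v(z)w'(z)\,dz.
\end{equation}

\subsection{Clients Face Nearly the Same Prices}

By independence, $W_j(x\mid v)=W_j(x)$ does not depend on $v$. Let $U_j(v)=\max_{x\ge0}(W_j(x)-x/v)$. The maximum is attained in $[0,V]$, because $W_j$ is a nondecreasing right-continuous step function that is constant from $V$ on.

Chawla and Hartline \cite{chawla} rule out asymmetric exact equilibria in a class of rank-based auctions with i.i.d.\ values. We need a statement of that kind which tolerates error.

\begin{lemma}
\label{lem:symmetric}
For all clients $j,l$ and all $v\in[1,V]$, we have $U_j(v)\le U_l(v)+3(3CmV\eps)^{1/3}$.
\end{lemma}

\begin{proof}
Let $\xi_j$ be the nonincreasing quantile function of $X_j$ given that $j$ is present, and define the regret
\[
r_j(z)=U_j(v(z))-W_j(\xi_j(z))+\xi_j(z)/v(z)\ge0.
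\]
Among all couplings of totals and values, pairing high totals with high values minimizes the mean of $X_j/v_j$. With \eqref{eq:auction} and Lemma \ref{lem:rare}, this gives
\begin{equation}
\label{eq:regret}
p\sum_{j=1}^m\int_0^1r_j\le\E\sum_j\Bigl(U_j(v_j)-\bar A_j+\frac{X_j}{v_j}\Bigr)\le\E\sum_j(A_j-\bar A_j)+3C\eps\lambda\le3Cm\eps .
\end{equation}
Write $\nu=3Cm\eps$, and fix $j\ne l$. The function $\hat W(x)=\inf_{v\in[1,V]}(U_l(v)+x/v)$ is concave and $1$-Lipschitz, and $\hat W\ge W_l$. For $\beta>0$, let $x^*$ maximize $W_j(x)-\hat W(x)+\beta x$ on $[0,V]$, and put $d=W_j(x^*)-\hat W(x^*)$. Then
\begin{equation}
\label{eq:tilt}
W_j(x)\le\hat W(x)+d-\beta(x-x^*)\qquad(0\le x\le V).
\end{equation}
It follows that $U_j\le U_l+d+\beta V$. It remains to bound $d$, so suppose that $d>0$.

Let $Q_j(x)$ be the probability that $j$ is present with total above $x$. Let $\Omega(t)=\E\alpha_{1+N+B}$, where $N$ counts the clients other than $j$ and $l$ with totals above $x^*$, and $B$ is an independent Bernoulli variable with mean $t$. The function $\Omega$ is affine with slope in $[-1,0]$, and
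\[
\Omega\bigl(Q_j(x^*+\tfrac d2)\bigr)\le W_l(x^*+\tfrac d2)\le\hat W(x^*)+\tfrac d2=W_j(x^*)-\tfrac d2=\Omega\bigl(Q_l(x^*)\bigr)-\tfrac d2 .
\]
So $Q_j(x^*+d/2)-Q_l(x^*)\ge d/2$. Hence there is a set of quantiles $z$, of measure at least $d/(2p)$, on which $y=\xi_j(z)>x^*+d/2$ and $y'=\xi_l(z)\le x^*$.

Fix such a $z$ and let $\phi(x)=\hat W(x)-x/v(z)$. We have $\phi(y')\ge U_l(v(z))-r_l(z)\ge\phi(y)-r_l(z)$. Since $\phi$ is concave and $y'\le x^*<y$, it follows that $\phi(x^*)\ge\phi(y)-r_l(z)$. Now compare the bids $y$ and $x^*$ for client $j$, using \eqref{eq:tilt}:
\[
r_j(z)\ge\Bigl(W_j(x^*)-\frac{x^*}{v(z)}\Bigr)-\Bigl(W_j(y)-\frac y{v(z)}\Bigr)\ge\phi(x^*)-\phi(y)+\beta(y-x^*)\ge\frac{\beta d}2-r_l(z).
\]
Integrating over these $z$ and using \eqref{eq:regret} gives $\beta d^2/4\le\nu$. Thus $U_j\le U_l+2\sqrt{\nu/\beta}+\beta V$. Take $\beta=(\nu/V^2)^{1/3}$.
\end{proof}

\subsection{From Prices to Welfare and Revenue}

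\begin{proof}[Proof of Theorem \ref{thm:welfare}]
Put $\zeta=0$ if all clients use the same strategy, and $\zeta=2\eps+3(3CmV\eps)^{1/3}$ otherwise. For all $j,l,v,x$,
\begin{equation}
\label{eq:cross}
u_j(v)\ge(1-\eps)vW_l(x)-(1+\eps)x-v(\kappa+\zeta).
\end{equation}
In the symmetric case $W_j=W_l$, and this follows from \eqref{eq:secure}. Otherwise it follows from \eqref{eq:auction} and Lemma \ref{lem:symmetric}.

We pool the clients' totals. Draw $J$ uniformly from $[m]$, and draw $X$ from the law of $X_J$ given presence. Let $Z$ be the upper quantile of $X$ in this pooled law, randomized within atoms. Then $Z$ is uniform on $[0,1]$, and $X=\xi(Z)$ for a nonincreasing $\xi$ with $\lambda\int_0^1\xi=R$. Let $\tilde w(z)=\E[W_J(X)\mid Z=z]$. For $z>1$, set $\xi(z)=0$ and $\tilde w(z)=w(1)$. We claim that
\begin{equation}
\label{eq:major}
\int_0^t\tilde w\ge\int_0^tw\qquad\text{for all }t\ge0.
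\end{equation}
It suffices to treat $t\le1$. Give each present client the pooled quantile of its total, randomizing independently, and let $N$ count the quantiles that are at most $t$. These $N$ clients have the highest totals. So the sum of their $\bar A_j$ is at least $f(N)$, where $f(s)=\alpha_1+\dots+\alpha_s$ is concave. The variable $N$ is a sum of $m$ independent Bernoulli variables and has mean $mpt$. Among such sums, the binomial minimizes the expectation of any concave function \cite{hoeffding}. Therefore
\[
\lambda\int_0^t\tilde w\ge\E f(N)\ge\E f(\Bin(m,pt))=\lambda\int_0^tw,
\]
which proves \eqref{eq:major}.

Fix $c>0$. Averaging \eqref{eq:cross} over $(J,X)$ given $Z=z/c$ shows that, for almost every $z$,
\[
u_j(v(z))\ge(1-\eps)v(z)\tilde w(z/c)-(1+\eps)\xi(z/c)-v(z)(\kappa+\zeta).
\]
This also holds when $z/c>1$, since paying nothing secures last place, whose expected prize is $w(1)$. Integrate over $z\in[0,1]$, multiply by $p$, and sum over $j$. Because $v$ is positive and nonincreasing, \eqref{eq:major} lets us replace $\tilde w$ by $w$. With $\Gamma(c)=\lambda\int_0^1v(z)w(z/c)\,dz$, we obtain
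\begin{equation}
\label{eq:master}
\SW-R\ge(1-\eps)\Gamma(c)-(1+\eps)cR-\lambda\bar v(\kappa+\zeta).
\end{equation}

For welfare, take $c=1$. We have $\Gamma(1)=\OPT$ and $R\le\SW\le\OPT$. A random order has welfare $\bar v\Pi$, so $\bar v\Pi\le\OPT$. With Lemma \ref{lem:rare}, inequality \eqref{eq:master} gives $\SW\ge(1-3C\eps)\OPT-\lambda\bar v\zeta$. This proves both welfare bounds.

For revenue, let $|c-1|\le\frac12$. The function $w$ is a polynomial on $[0,1]$ whose coefficients are bounded in terms of $m$. Replacing $w$ by this polynomial beyond $1$ changes the integrand of $\Gamma(c)$ by $O(|c-1|)$, on an interval of length at most $|c-1|$. Taylor's theorem and \eqref{eq:bench} therefore give $\Gamma(c)=\OPT+(c-1)R^*+O((c-1)^2)$. Substituting this and $\SW\le\OPT$ into \eqref{eq:master} yields
\[
(c-1)(R^*-R)\le O\bigl((c-1)^2+\eps+\zeta\bigr).
\]
Taking $c=1\pm\sqrt{\eps+\zeta}$ gives $|R-R^*|=O(\sqrt{\eps+\zeta})$. If $\sqrt{\eps+\zeta}>\frac12$, this bound is trivial.
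\end{proof}

Under the usual regularity condition, $R^*$ is the most that any rule can raise.

\begin{observation}
\label{obs:myerson}
Suppose that types are i.i.d., that the value distribution $F$ has a positive continuous density on $[1,V]$, and that $\varphi(v)=v-(1-F(v))/F'(v)$ is nondecreasing. Then $R\le R^*$ in every equilibrium of every algorithm that outputs all racing transactions.
\end{observation}

\begin{proof}
Myerson's payment identity \cite{myerson81} states that $R=\E\sum_j\varphi(v_j)A_j-p\sum_{j=1}^mu_j(1)$. Sorting by value maximizes the first term, so that term is at most $\lambda\int_0^1\varphi(v(z))w(z)\,dz$. Since $\varphi(v(z))=(zv(z))'$, integration by parts shows that this equals $\lambda w(1)+R^*$. Paying nothing gives $u_j(1)\ge w(1)$.
\end{proof}

\section{Trading Fairness for Lower Bribes}
\label{sec:trade}

We now ask how small the revenue can be. In this section all $m$ clients are present, all values equal $1$, and there is a single prize. Writing $u_j$ for equilibrium utility, we have $R=1-\sum_ju_j$. We drop Assumption \ref{ass:close}. Terms written $o(1)$ vanish as $\theta\to0$ with $n$ and $m$ fixed, uniformly over algorithms and equilibria.

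First, network noise protects a majority-fair algorithm when $k\ll\sqrt n$.

\begin{observation}
\label{obs:few}
Let $m=2$ and $k<n$, and let each honest replica see either order with probability $\frac12$. Every equilibrium of a majority-fair algorithm has $R\le k/\sqrt{n-k}$.
\end{observation}

\begin{proof}
A client who pays nothing still wins if more than $n/2$ honest replicas favor it. So $R$ is at most the probability that this happens for neither client. That event consists of at most $k$ values of a $\Bin(n-k,\frac12)$ variable, each with probability at most $1/\sqrt{n-k}$.
\end{proof}

To get bounds for each fixed $n$, we use a spread whose height is uniform on $[0,M]$. Call this an \emph{$M$-spread}. Its expected cost is at most $M/4+\theta$ per replica. The next lemma uses the unbiasedness argument for priority sampling \cite{dlt}.

\begin{lemma}
\label{lem:priority}
Let $d\ge1$ be an integer. Suppose that a client pays at least an $M$-spread to a set $K$ of market replicas, and that an opponent makes fixed payments $y_i$. The probability that more than $d$ replicas of $K$ rank the opponent ahead is at most $\sum_{i\in K}y_i/(dM)$.
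\end{lemma}

\begin{proof}
We may assume that $|K|>d$. Let $T$ be the $(d+1)$th largest of the ratios $y_i/\omega_i$, for $i\in K$. The event requires the height to be below $T$, so its probability is at most $\E T/M$.

Let $T_i$ be the $d$th largest ratio with $i$ omitted. If $T>0$, then almost surely exactly $d$ indices have $y_i/\omega_i>T_i$, and each of them has $T_i=T$. Since $T_i$ is independent of $\omega_i$,
\[
d\,\E T\le\sum_{i\in K}\E\bigl[T_i\mathbf 1\{\omega_iT_i<y_i\}\bigr]\le\sum_{i\in K}y_i.\qedhere
\]
\end{proof}

\subsection{All Replicas for Sale}

\begin{theorem}
\label{thm:all}
Let $k=n$ and $\frac12<\gamma<1$, with $\gamma n$ an integer.
\begin{enumerate}
\item Every equilibrium of a $\gamma$-fair algorithm has $R\ge(1-\frac1m)(1-\gamma)-o(1)$. If $m=2$, then
\[
R\ge\frac{1-\sqrt{2\gamma-1}}{1+\sqrt{2\gamma-1}}-o(1).
\]
\item There is a $\gamma$-fair rule for ordering the race under which every equilibrium has $R\le4(1-\gamma)+4/n+o(1)\le8(1-\gamma)+o(1)$.
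\end{enumerate}
\end{theorem}

At the majority threshold, the two-client bound is $(\sqrt n-1)/(\sqrt n+1)$. With $101$ replicas, for instance, bribes under Ranked Pairs take more than $81\%$ of the prize.

\begin{proof}
Let $B_j$ be the expected sum of the totals of the clients other than $j$. A client with $\gamma n$ votes against every opponent is output first, because no sequence as in Definition \ref{def:fair} can reach it from another racing transaction. Let $j$ deviate to an $M$-spread. Lemma \ref{lem:priority} with $d=(1-\gamma)n$ and a union bound give
\[
1-u_j\le\frac{B_j}{(1-\gamma)nM}+\frac{nM}4+n\theta .
\]
The infimum over $M$ is $\sqrt{B_j/(1-\gamma)}+n\theta$. Sum over $j$, and use $\sum_jB_j=(m-1)R$ and the Cauchy--Schwarz inequality:
\[
m-1+R\le\sqrt{\frac{m(m-1)R}{1-\gamma}}+mn\theta .
\]
Dropping $R$ on the left gives the first bound. For $m=2$, the inequality gives $4R/(1+R)^2\ge2(1-\gamma)-o(1)$. Equivalently $\bigl(\frac{1-R}{1+R}\bigr)^2\le2\gamma-1+o(1)$, which is the second bound.

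For part 2, favor client $1$. If no opponent has $\gamma n$ votes against it, output it first and apply Ranked Pairs to the rest. Otherwise apply Ranked Pairs to the whole race. In the first case no pair with $\gamma n$ votes that involves client $1$ is reversed, so the rule is $\gamma$-fair.

Let $d=(1-\gamma)n+1$. The claim is that $R\le4d/n+o(1)$, so we may assume $2d\le n$. Let client $1$ pay an $M$-spread to a uniformly random set $K$ of $2d$ replicas. An opponent with $\gamma n$ votes against client $1$ is behind at no more than $d-1$ replicas, so it is ahead at more than $d$ replicas of $K$. The opponents' expected payments to $K$ are at most $2dR/n$. By Lemma \ref{lem:priority},
\[
R\le1-u_1\le\frac{2R}{nM}+\frac{dM}2+n\theta .
\]
Taking $M=4/n$ gives $R\le4d/n+2n\theta$.
\end{proof}

\subsection{A Minority for Sale}

For two clients, call a rule \emph{anonymous and monotone} if it outputs client $1$ first with probability $P(s)$, where $s$ is the number of votes for client $1$ and $P$ is nondecreasing. Such a rule is $\gamma$-fair exactly when $P((1-\gamma)n)=0$ and $P(\gamma n)=1$.

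\begin{theorem}
\label{thm:minority}
Let $m=2$ and $4\le k\le(1-\gamma)n$, with $\gamma n>n/2$ an integer. Put $\chi=\min\{1,k/((2\gamma-1)n)\}$.
\begin{enumerate}
\item For every anonymous monotone $\gamma$-fair rule, there are fixed arrival orders under which every equilibrium has $R\ge\chi/42-o(1)$.
\item If $P$ rises linearly from $0$ to $1$ between $(1-\gamma)n$ and $\gamma n$, then $R\le\chi$ in every equilibrium, for all arrival distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t$ be the number of honest votes for client $1$. Paying nothing gives $u_1\ge\E P(t)$ and $u_2\ge1-\E P(t+k)$. So $R\le\E[P(t+k)-P(t)]$, which proves part 2.

For part 1, let $d=\lfloor k/4\rfloor\ge k/7$. Cover $[(1-\gamma)n,\gamma n]$ by consecutive intervals $[t+d,t+k-d]$, starting at its left end. Each has length at least $k/2$, so at most $3/\chi$ are needed, and each has $0\le t\le n-k$. For one of them, the values $P^-=P(t+d)$ and $P^+=P(t+k-d)$ differ by $G\ge\chi/3$. Fix arrival orders with this $t$.

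Let $\tilde P$ be the equilibrium value of $P(s)$, clipped to $[P^-,P^+]$. Suppose that client $1$ adds an $M$-spread to its equilibrium payments. It loses no votes. By Lemma \ref{lem:priority}, it has at least $k-d$ market votes except with probability $\E X_2/(dM)$. Its winning probability therefore rises by at least $\E[P^+-\tilde P]-G\,\E X_2/(dM)$. The same deviation raises the winning probability of client $2$ by at least $\E[\tilde P-P^-]-G\,\E X_1/(dM)$. Neither deviation is profitable, so
\[
G-\frac{GR}{dM}\le\frac{kM}2+2k\theta .
\]
Taking $M=G/k$ gives $R\ge dG/(2k)-o(1)\ge\chi/42-o(1)$.
\end{proof}

\section{Related Work}

\subsection{Order-Fairness}

Batch-order-fairness was introduced by Kelkar et al.\ \cite{aequitas} and developed in \cite{themis,cachin}. Our fairness definition, the streaming model, and the questions we study come from Ramseyer and Goel \cite{rg}. Vafadar and Khabbazian \cite{vafadar} show that a client can influence the output by creating Condorcet cycles. These works analyze worst-case behavior, whereas we analyze equilibria among competing clients.

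\subsection{The Economics of Ordering}

Diamandis and Angeris \cite{diamandis} show a welfare gap between arrival-order inclusion and optimal inclusion. In our model, payments close the corresponding gap and transfer the auction revenue to the market replicas. Mamageishvili et al.\ \cite{timeboost} analyze latency investment and bidding at a single sequencer as all-pay contests. They suggest viewing a decentralized protocol as a virtual single sequencer. Theorem \ref{thm:main} gives conditions under which that view remains valid when clients can target replicas separately. Mamageishvili and Schlegel \cite{shared} study two traders who must win at each of several noisy sequencers.

\subsection{Vote Buying and Contests}

Closest to this work is that of Boyer, Konrad and Roberson \cite{boyer}. They characterize equilibrium when two candidates with complete information compete for a majority of a continuum of voters. Their candidates randomize over total effort, and symmetric candidates dissipate the whole prize. The link between majority buying and an all-pay contest over totals is thus already present in their two-player setting. Szentes and Rosenthal \cite{szentes} construct equilibria of certain two-bidder majority auctions with finitely many objects. Klumpp and Konrad \cite{klumpp} find an all-pay structure in long sequential majority contests.

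With two players there are no Condorcet cycles and only one majority rule. Our results cover any number of clients, private values, full rankings and finitely many voters, and they apply to all equilibria.

Dividing utilities by values is the device that makes two-player all-pay auctions strategically zero-sum \cite{moulinvial,pavlov}. We use it with many players, and sum only over the clients above a payment level. That restriction is what yields the recursion of Lemma \ref{lem:rare}.

\section{Conclusion}

In the settings of Theorem \ref{thm:main}, a majority-fair protocol with $k\gg\sqrt n$ bribable replicas resolves a close race approximately as a fee auction would. For i.i.d.\ clients the outcome is nearly efficient, and the auction revenue goes to the replicas that sell their votes. Fairness at thresholds near $\frac12$ is what gives a small coalition this power, and relaxing it lowers the bribes in common-value races.

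Our model treats one isolated race, with one transaction per client and a fixed selling rule at the market replicas. It does not cover overlapping races, spam, or payments that depend on the outcome. Within the model, we do not know whether Ranked Pairs satisfies Theorem \ref{thm:main} for general prizes with a constant polynomial in $m$, or without the assumption that clients may be absent.

\end{document}
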